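# Reconstructing Model Phylogeny from Disguised Weights: A Determinant Clock and a Sharp Threshold at 45°

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the family tree of a collection of neural networks, including ancestors that were never released, can be recovered from weights disguised by arbitrary invertible transformations. The proof rests on one symmetry: the first layer reads $m$ isotropic input directions that are irrelevant to the task, and is trained by an orthogonally invariant optimizer. The remaining architecture, the tasks and the number of steps are arbitrary. The log-determinant of the positive polar factor then acts as a molecular clock and gives finite-sample $p$-values for kinship. For $N$ released models of width $k$, on any tree whose edges are not too short, a polynomial-time algorithm succeeds with $m=O(k+\log N)$, provided each training run turns the weight subspace by at most a fixed angle below 45°. Past 45° the requirement is polynomial in $N$, and the algorithm attains the optimal exponent. As a special case, Gaussian latent trees are learnable from $O(\log N)$ samples throughout the Kesten–Stigum regime.

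## 1 Introduction

**Table 1.** Guarantees for deep trees with $N$ observed vertices. The last column counts sites, samples or neutral directions. "KS" is the Kesten–Stigum regime, here the regime below 45°.

| Work | Evolution along an edge | Requirement |
|---|---|---|
| Erdős et al. (1999) | finite-state, independent sites | $\mathrm{poly}(N)$ |
| Daskalakis et al. (2011), Mihaescu et al. (2013) | symmetric two-state, independent sites | $O(\log N)$ in KS |
| Anandkumar et al. (2011) | linear, vector-valued, independent samples | exponential in the depth |
| Mossel et al. (2013) | scalar Gaussian or reversible, independent samples | $O(\log^2N)$ in KS |
| **This paper** | **any equivariant training run, dependent rows allowed** | **$O(k+\log N)$ in KS, optimal exponent outside** |

Open models are fine-tuned, released and fine-tuned again, often with no record of descent. The MDIR method of Zhang and Goldstein (2025) tests whether two models are related. It aligns their weights by the orthogonal factor of a polar decomposition and converts the alignment into a $p$-value. Its authors leave phylogeny open: deciding which of two relatives is closer to a third, and describing their last common ancestor.

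There are three obstacles. Distant relatives trained on the same task converge, so similarity can mislead. Each release may be reparameterized. In a deep tree, an early ancestor may be almost uncorrelated with every released model.

### 1.1 Problem Statement

The models are the vertices of an unknown tree $T$, and the edges are training runs. A set of $N\ge2$ vertices is *released* and the others are *hidden*. As usual in phylogenetics, we delete hidden leaves and suppress hidden vertices of degree two. Every hidden vertex then has degree at least three, and $T$ has at most $2N$ vertices. Released vertices may be internal.

Model $v$ contains a weight block $W_v\in\mathbb R^{m\times k}$ of rank $k$. For released $v$, an auditor receives $W_vG_v$, where an adversary chooses the invertible matrix $G_v$. This covers permutations, rescalings and rotations. What survives is the column space $V_v$.

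We use the same letter for a $k$-dimensional subspace and for an orthonormal basis of it. Put
$$\sigma(X,Y)=\sigma_{\min}(X^{\mathsf T}Y),\qquad D(X,Y)=-\log|\det X^{\mathsf T}Y|\ge0 .$$
Thus $\sigma$ is the cosine of the largest principal angle. The task is to recover the unrooted tree $T$ and to estimate $V_v$ at every hidden vertex.

### 1.2 Taxonomy

**Model lineage.** Zhu et al. (2025) use equivariance of training to obtain exact $p$-values for the independence of two models. Family trees have been estimated from weights (Horwitz et al., 2025; Li et al., 2026; Ritch, 2026) and from outputs (Yax et al., 2025). The support for these tree estimators is mainly empirical.

**Distance methods.** The log-determinant distance is classical (Lake, 1994; Steel, 1994), and Anandkumar et al. (2011) developed determinant tests for vector-valued linear trees. Methods that only compare observed vertices lose signal exponentially in the depth.

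**Ancestral methods.** Steel conjectured that logarithmically many sites suffice when mutation is weak enough for ancestors to be estimated. Mossel (2004) proved this for the symmetric two-state model on balanced trees, with a polynomial lower bound past the threshold of Kesten and Stigum (1966). Daskalakis et al. (2011) treated general trees with discretized edge lengths, and Mihaescu et al. (2013) removed the discretization. For Gaussian trees, the best bound we know is the $O(\log^2N)$ of Mossel et al. (2013). From this literature we take the idea of alternating ancestral estimates with quartet tests.

### 1.3 Our Method

The method has three steps.

1. Measure distances with the positive polar factor of $X^{\mathsf T}Y$.
2. Estimate an ancestor by aligning two relatives with the orthogonal polar factor and averaging them.
3. Repeat with these estimates, in such a way that each estimate depends only on its own side of the tree.

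The symmetry we need, called *neutrality*, is defined and derived in Section 2.

**Theorem 1.** *Fix $\rho\in(0,1)$ and $\gamma\ge0$ with $2^{1+\gamma}\rho^2>1$. There are constants $C,c>0$, depending only on $\rho$ and $\gamma$, with the following property. Let $(V_v)$ be a neutral family on $T$, let $\ell>0$ and $\delta\in(0,1)$, and suppose*
$$m\ \ge\ C\,N^{2\gamma}\Big[k+\Big(1+\frac{k}{\ell^2}\Big)\log\frac N\delta\Big].\tag{1}$$
*Outside an event of probability at most $\delta$, the following holds. If*
$$\sigma(V_u,V_v)\ge\rho\quad\text{and}\quad D(V_u,V_v)\ge\ell\qquad\text{for every edge }uv,\tag{2}$$
*then Algorithm 1 returns $T$ and, for every hidden $v$, a subspace $\hat V_v$ with*
$$\sigma(\hat V_v,V_v)^2\ge cN^{-\gamma}.$$
*The algorithm is given $\rho,\gamma,\ell$ and runs in polynomial time. When $\gamma=0$, the constant $c$ can be any number below $2-\rho^{-2}$, with $C$ depending on this choice.*

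The choice $\gamma=0$ is allowed exactly when $\rho>\cos45^\circ$. If also $\ell\gtrsim\sqrt k$, then $m=O(k+\log N)$ suffices, and the accuracy of the ancestors does not decay with depth. For comparison, an edge that turns every direction by a constant angle has length of order $k$. Section 4 shows that the threshold and both powers of $N$ are optimal.

## 2 Motivation

### 2.1 Neutral Directions Record Descent

Some assumption is necessary, since unrestricted training can overwrite a parent with any prescribed child. We look at directions in which the task exerts no preference.

A *branch* of $v$ is a component of $T\setminus\{v\}$. Write $\mathrm O(V_v^\perp)$ for the group of orthogonal maps of $\mathbb R^m$ that fix $V_v$ pointwise.

**Definition.** A random family $(V_v)$ is *neutral* if every vertex $v$ has at most one exceptional branch and the following holds. Take any union of non-exceptional branches of $v$. Given the family, draw $g$ from Haar measure on $\mathrm O(V_v^\perp)$, and apply $g$ to every subspace in that union. The joint law of the family is unchanged.

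**Proposition 2.** *Assume the following.*

- *Each training example has a component $x\in\mathbb R^m$ whose law, given the label and the rest of the example, is orthogonally invariant.*
- *The network reads $x$ only through $W^{\mathsf T}x$.*
- *Each child is trained from its parent, with a fresh optimizer state, on its own independent examples.*
- *Multiplying $W$ and its gradients by $g\in\mathrm O(m)$ multiplies the update of $W$ by $g$ and changes no other update.*

*Then the column spaces of the blocks $W_v$ form a neutral family.*

*Proof.* Replace the initial $W$ by $gW$ and every $x$ by $gx$. Activations, losses and the other gradients stay the same, while the gradient in $W$ is multiplied by $g$. By induction on the steps, the final $W$ is multiplied by $g$ and the other weights are unchanged. The rotated examples have the original law.

Let the exceptional branch of $v$ be the one containing its parent. Condition on all models outside the chosen branches. Any $g\in\mathrm O(V_v^\perp)$ fixes model $v$, so it preserves the conditional law of the chosen descendants. Deleting and suppressing hidden vertices preserves this property. ∎

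The data assumption holds in Gaussian multi-index models, with $x$ the component orthogonal to all index directions. The optimizer assumption covers SGD with momentum, weight decay and norm clipping, as well as Muon. Different edges may use the same task, and a run may make many passes over its examples.

**Key Insight: The Positive Polar Factor Keeps Time.** If $X$ and $Y$ lie on different sides of $v$, then
$$X^{\mathsf T}Y=(X^{\mathsf T}V_v)(V_v^{\mathsf T}Y)+X^{\mathsf T}(I-V_vV_v^{\mathsf T})Y .$$
Neutrality places a Haar matrix inside the last term, which makes it small. The two factors in the first term may be unknown and noncommuting, but their determinants multiply. Hence $D$ adds along paths.

**Implication for Reconstruction.** The argument also applies when $X$ and $Y$ are *computed* from the models on their respective sides, as long as the computation commutes with rotations. An estimated ancestor can therefore be measured like a released model, with no sample splitting.

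## 3 Methodologies

### 3.1 The Determinant Clock

A $k$-dimensional subspace is *carried by* a vertex set $S$ if it is a measurable function of $(V_w)_{w\in S}$ that commutes with $\mathrm O(m)$. It may be undefined on an invariant event, and claims about it are then vacuous. A vertex $v$ *separates* $S$ from $S'$ if no branch of $v$ meets both.

**Theorem 3.** *There are universal constants $C,c>0$ with the following property. In a neutral family, let $X$ and $Y$ be carried by sets that $v$ separates. Let $\varepsilon\in(0,1)$, $\Delta>0$ and $m\ge Ck/\varepsilon^2$. With probability at least $1-C\exp(-cm\varepsilon^2\min\{1,\Delta^2/k\})$, both*
$$\|X^{\mathsf T}Y-(X^{\mathsf T}V_v)(V_v^{\mathsf T}Y)\|\le\varepsilon\tag{3}$$
*and*
$$\sigma(X,Y)\ge3\varepsilon\ \Longrightarrow\ |D(X,Y)-D(X,V_v)-D(V_v,Y)|\le\Delta .\tag{4}$$

Here $\|\cdot\|$ is the operator norm. For fixed $\varepsilon$, the clock has error of order $\sqrt{k/m}$ on distances that can be of order $k$. The proof is in Appendix B.

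### 3.2 Estimating $p$-values for Kinship

Fix $\varepsilon$ as in Theorem 3. For released models $v_1,\dots,v_4$, write $D_{ij}=D(V_{v_i},V_{v_j})$ and put
$$Q=D_{13}+D_{24}-D_{14}-D_{23}.$$
If these four pairs all have $\sigma\ge3\varepsilon$, set
$$p=\min\Big\{1,\ 4C\exp\Big(-cm\varepsilon^2\min\Big\{1,\frac{Q^2}{16k}\Big\}\Big)\Big\}.$$
Otherwise set $p=1$.

**Corollary 4.** *In a neutral family, $p$ is a valid $p$-value for the null hypothesis that some vertex separates $\{v_1,v_2\}$ from $\{v_3,v_4\}$.*

*Proof.* Apply (4) to the four pairs. The distances to the separating vertex cancel, leaving $|Q|\le4\Delta$. A union bound, for each $\Delta$, gives the claim. ∎

Condition (2) is not needed here. To certify that $v_1$ is closer to $v_2$ than to $v_3$, let $v_4$ be a relative known to have branched off earlier, and reject the other two pairings.

### 3.3 Solving for an Ancestor

Let $\mathrm{Ortho}$ denote the orthogonal polar factor. When $\sigma(X,Y)>0$, define
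$$X\vee Y=\operatorname{span}\big(X+Y\,\mathrm{Ortho}(Y^{\mathsf T}X)\big).$$
This is the usual geodesic midpoint of two subspaces. It is independent of the bases and commutes with $\mathrm O(m)$.

**Lemma 5.** *If $\sigma(X,Y)\ge a>0$ and (3) holds, then*
$$\sigma(X\vee Y,V_v)^2\ge\frac{2(a-\varepsilon)}{1+a}.$$

*Proof.* Choose bases in which $X^{\mathsf T}Y=\Sigma$ is diagonal and positive. Then $X+Y$ spans the midpoint. Put $A=V_v^{\mathsf T}X$ and $B=V_v^{\mathsf T}Y$. For a unit vector $y$, let $t=y^{\mathsf T}\Sigma y\ge a$. Then
$$|(A+B)y|^2\ge4\langle Ay,By\rangle\ge4(t-\varepsilon),\qquad |(X+Y)y|^2=2(1+t).$$
The ratio $2(t-\varepsilon)/(1+t)$ increases with $t$. ∎

The observed value $\sigma(X,Y)$ thus certifies the estimate for *every* vertex between $X$ and $Y$.

### 3.4 Solving for the Tree

Choose $s\in(0,1)$ with $2^{1+\gamma}\rho^2>1+s$, and set
$$\tau=\tfrac1{10}\rho^2\sqrt{sN^{-\gamma}},\qquad\varepsilon=c_0\tau^2,\qquad\Delta=\ell/100,$$
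where $c_0>0$ is sufficiently small in terms of $\rho,\gamma,s$.

**Readings.** We represent a vertex by a triple $(X_1,X_2,X_3)$ of subspaces, intended to come from three different branches. Its offsets are
$$o_1=\tfrac12\big[D(X_1,X_2)+D(X_1,X_3)-D(X_2,X_3)\big]$$
and the cyclic analogues $o_2,o_3$.

Given two triples, form the $3\times3$ table with entries $D(X_i,X'_j)-o_i-o'_j$. Leave an entry blank if $\sigma(X_i,X'_j)<20\varepsilon$. The *reading* $d$ is the smallest entry $t$ such that two rows each contain two entries within $10\Delta$ of $t$. It is undefined if there is no such entry. Two triples *coincide* if their reading is defined and at most $\ell/2$.

**Records.** A record has an *estimate* $\mu$, a *size* $n$, two *parts* $X_1,X_2$, and two *ends*, each of which is a triple.

The *basic* record of a released model $v$ has size 1, and all its subspaces equal $V_v$. The *join* of records $R,R'$ has estimate $\mu\vee\mu'$, size $n+n'$, parts $\mu,\mu'$, and ends
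$$(X_1,X_2,\mu')\quad\text{and}\quad(X'_1,X'_2,\mu).$$
A basic record is named after its model. A join is named by the ordered pair of the two names.

**Tests.** Let $a,b$ be the ends of $R$ and $a',b'$ the ends of $R'$. Their join *passes* if every quantity below is defined and the three conditions hold.

- **(T1) Position.** All six readings among $a,b,a',b'$ exist, and
$$d(a,a')+d(b,b')-d(a,b)-d(a',b')>\ell.$$
If $R$ is not basic, also $d(a,b)-|d(a,a')-d(b,a')|>\ell$. The same is required with $R$ and $R'$ exchanged.
- **(T2) Strength.** $n+n'\le N$ and $\sigma(\mu,\mu')\ge s(n+n')^{-\gamma}$.
- **(T3) Visibility.** For each new end $(Y_1,Y_2,Y_3)$, the matrix
$$H=(Y_3^{\mathsf T}Y_1)(Y_2^{\mathsf T}Y_1)^{-1}(Y_2^{\mathsf T}Y_3)$$
satisfies $y^{\mathsf T}Hy\ge9\tau^2$ for all unit vectors $y$.

The tests are unaffected by the choice of bases or by a common rotation.

**Algorithm 1.**

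1. Store the $N$ basic records.
2. In each round, list the joins of all ordered pairs of previously stored records, in lexicographic order of names. Store a join if it passes and no stored record has the same unordered pair of ends, up to coincidence.
3. Stop when a round stores nothing. Abort if more than $2N^2$ records are stored.
4. Keep one end from each coincidence class, labelling the classes of released models. Output a minimum spanning tree for the defined readings. For each class, output the estimate of a record with an end in that class.

The cap on the number of records makes the number of matrix operations polynomial. Appendix C proves correctness.

## 4 Optimality

### 4.1 Lower Bounds

Consider the process
$$W_{\rm child}=\rho W_{\rm parent}+\sqrt{1-\rho^2}\,Z,\tag{5}$$
where the root and the matrices $Z$ are independent with standard Gaussian entries. This is an instance of Proposition 2: it is one SGD step with weight decay on the loss $-\sum_{i\le k}x_i^{\mathsf T}We_i$. Put
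$$\gamma_*=\max\Big\{0,\ \log_2\frac1{2\rho^2}\Big\}.$$

**Theorem 6.** *Run (5) on a binary tree and release its $N$ leaves without disguise. The constants below depend only on $\rho$, and $N$ is large.*

1. *Recovering every such tree with probability $2/3$ requires $mk\ge c\log N$.*
2. *If $\rho<1/\sqrt2$ and $N$ is a power of two, it requires $mk\ge cN^{2\gamma_*}$.*
3. *Under the conditions of part 2, some tree has a hidden vertex $v$ for which every estimator satisfies $\mathbb E\,\sigma(\hat V_v,V_v)^2\le C(N^{-\gamma_*}+k/m)$.*

Appendix D gives the short proof, which follows the standard approach (Mossel, 2004).

When $m\gg k+\log N$, fact (A4) below shows that every principal cosine on every edge of (5) is $\rho+o(1)$. So (2) holds with any smaller $\rho$ and with $\ell$ of order $k$. Theorem 1 allows every $\gamma>\gamma_*$. For $k=N^{o(1)}$ and fixed $\ell$ sufficiently small, the optimal number of neutral directions is therefore $N^{2\gamma_*+o(1)}$.

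### 4.2 Gaussian Latent Trees

**Corollary 7.** *Consider a centered Gaussian Markov field on $T$ with nondegenerate $k$-dimensional variables. Suppose the canonical correlations across every edge lie in a fixed compact subinterval of $(1/\sqrt2,1)$. Then $O(k+\log(N/\delta))$ independent samples of the released variables suffice to recover $T$ in polynomial time with probability $1-\delta$.*

*Proof.* Stack the $m$ samples at $v$ as the rows of $W_v$. A child equals $W_{\rm parent}B$ plus a matrix of independent, identically distributed centered Gaussian rows. This rule commutes in law with $\mathrm O(m)$, so the family is neutral as in Proposition 2. After whitening each variable, (A4) shows that the sample canonical correlations on all edges are within a small constant of the true ones. Apply Theorem 1 with $\gamma=0$ and $\ell$ of order $k$. ∎

For fixed $k$, part 1 of Theorem 6 shows that this is optimal up to a constant. The tree need not be balanced and its edge lengths need not be discretized.

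## 5 Conclusion

The two polar factors have complementary roles in phylogeny. The positive factor measures descent, and the orthogonal factor lets relatives be averaged into ancestors.

**Why 45°.** By Lemma 5, averaging two weak estimates nearly doubles their squared correlation with the ancestor. Crossing an edge can multiply it by $\rho^2$. The signal survives at every depth when $2\rho^2>1$.

**Limitations and Future Work.** Neutrality is proved for a known isotropic input subspace. For the token embeddings of a language model it is a modelling hypothesis, which we have not tested. Proposition 2 does not cover coordinatewise Adam on $W$, merges, changes of width, or reuse of one finite sample on different edges. We estimate only the neutral block of an ancestor, up to disguise. Rooting the tree needs outside information, and our constants are not optimized.

## Impact Statement

Evidence of descent can inform disputes about attribution. Our guarantees depend on neutrality, which should be checked before they are applied to a real model.

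## Appendix A. Mathematical Background

We use four standard facts.

**(A1) Haar compressions.** Let $g$ be Haar on $\mathrm O(q)$, and let $A,B\in\mathbb R^{q\times k}$ have norm at most 1. Then
$$\mathbb P(\|A^{\mathsf T}gB\|>\varepsilon)\le2\cdot9^{2k}e^{-q\varepsilon^2/8}.$$
This is the spherical cap bound applied to two $1/4$-nets.

**(A2) Concentration.** For $q\ge3$, a function on $\mathrm{SO}(q)$ that is $L$-Lipschitz in Frobenius norm differs from its median by more than $t$ with probability at most $Ce^{-cqt^2/L^2}$ (Meckes, 2019, Chapter 5).

**(A3) Schur orthogonality.** The exterior powers $\Lambda^j\mathbb R^q$, $0\le j\le q$, are inequivalent, absolutely irreducible representations of $\mathrm O(q)$ (Goodman and Wallach, 2009). Hence, for fixed matrices $A_j$, the variables $\operatorname{Tr}(\Lambda^jg\,A_j)$ are orthogonal in $L^2$, with second moments $\|A_j\|_F^2/\binom qj$.

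**(A4) Sample covariance.** For $m\ge k+t$ independent centered Gaussian vectors in $\mathbb R^{2k}$ with covariance $\Sigma$, the sample covariance is within $C\|\Sigma\|\sqrt{(k+t)/m}$ of $\Sigma$ in operator norm, with probability at least $1-2e^{-t}$ (Vershynin, 2018, Section 4.7).

## Appendix B. Proof of Theorem 3

At least one of the two carrying sets avoids the exceptional branch of $v$. By symmetry, suppose it is the set carrying $Y$. Rotating the branches that it meets replaces $(X,V_v,Y)$ by $(X,V_v,gY)$ and preserves the law.

We may therefore fix the three subspaces and assume
$$X^{\mathsf T}Y=M+A^{\mathsf T}gB,\qquad M=(X^{\mathsf T}V_v)(V_v^{\mathsf T}Y).$$
Here $q=m-k\ge m/2$, the matrix $g$ is Haar on $\mathrm O(q)$, and $A,B$ are the components of the two bases in $V_v^\perp$. By (A1), inequality (3) fails with probability at most $2e^{-cm\varepsilon^2}$, which is below $1/4$.

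If $\sigma_{\min}(M)<2\varepsilon$, then (3) makes (4) vacuous. So assume $\sigma_{\min}(M)\ge2\varepsilon$, and put $Z=M^{-1}A^{\mathsf T}gB$. Under (3) we have $\|Z\|\le1/2$, and the error in (4) equals $|\log\det(I+Z)|$.

**Locating the center.** Put $K=BM^{-1}A^{\mathsf T}$ and $\kappa=k/(q\varepsilon^2)$. The hypothesis on $m$ makes $\kappa$ small, and $\|K\|_F^2/q\le\kappa/4$. We have
$$\det(I_k+Z)=\det(I_q+gK)=1+\sum_{j\ge1}\operatorname{Tr}(\Lambda^jg\,\Lambda^jK).$$
The number $\|\Lambda^jK\|_F^2$ is the $j$th elementary symmetric polynomial in the squared singular values of $K$. By (A3) and Maclaurin's inequality,
$$\mathbb E\big(\det(I+Z)-1\big)^2=\sum_{j=1}^q\frac{\|\Lambda^jK\|_F^2}{\binom qj}\le\sum_{j\ge1}\Big(\frac{\|K\|_F^2}{q}\Big)^j\le\kappa .$$
By Chebyshev's inequality, with probability above $1/2$ both (3) and $|\log\det(I+Z)|\le4\sqrt\kappa$ hold.

**Bounding the tail.** Let $\Pi$ be the Frobenius projection onto the convex set $\{\|Z\|\le1/2\}$, and put $F(g)=\log\det(I+\Pi Z)$. On this set the gradient of $\log\det(I+\cdot)$ has Frobenius norm at most $2\sqrt k$. The map $g\mapsto Z$ is $(2\varepsilon)^{-1}$-Lipschitz. So $F$ is $(\sqrt k/\varepsilon)$-Lipschitz, and its median has absolute value at most $4\sqrt\kappa$.

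Since $k<q$, the matrix $gB$ has the same law under $\mathrm O(q)$ and $\mathrm{SO}(q)$. If $\Delta\ge8\sqrt\kappa$, fact (A2) gives
$$\mathbb P(|F|>\Delta)\le Ce^{-cm\varepsilon^2\Delta^2/k}.$$
For smaller $\Delta$ the exponent is bounded, so the same bound holds after increasing $C$. Finally, $F=\log\det(I+Z)$ under (3). ∎

## Appendix C. Proof of Theorem 1

The algorithm chooses its estimates from exponentially many candidates, using the same data on which they are measured. A union bound over all candidates would be too costly. We first show that only polynomially many random subspaces need to be controlled.

### C.1 An Ideal Run

For a path $[u,u']$ with $u\ne u'$, a vertex is *behind $u$* if it is not in the branch of $u$ containing $u'$.

A *location* is such a path or a single released vertex. The *territory* of a path consists of the vertices behind either endpoint. A single vertex is its own territory.

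Two disjoint locations are joined by a shortest path, their *link*. They are *compatible* if the link meets each location that is a path at an interior vertex of that path. If compatible locations have link $[u,u']$, then one territory lies behind $u$ and the other lies behind $u'$.

The *ideal run* knows $T$. It places each basic record at its vertex. In each round it considers only pairs of records at compatible locations, using the order and tests of Algorithm 1. It stores a passing join at the link if that location is empty.

**Lemma 8.** *The estimate that the ideal run stores at a location is carried by the territory of that location.*

*Proof.* We show by induction on the round that the whole record at a location, including its existence and name, is an equivariant function of the subspaces in its territory. This is clear for basic records.

An occupied location keeps its record. An empty location $\lambda$ receives the first passing join among compatible pairs with link $\lambda$. The territories of all these pairs lie in the territory of $\lambda$. The tests and the order use only the records of these pairs, and they are rotation invariant. ∎

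Call a subspace *admissible* if it is one of these estimates, or is some $V_w$ with territory $\{w\}$. We speak of the position of an admissible subspace through its territory. There are $O(N^2)$ admissible subspaces.

By (1), Theorem 3 and a union bound over $O(N^5)$ triples, the following holds with probability at least $1-\delta$:

> Relations (3) and (4) hold for all admissible $X,Y$ and every vertex $v$ that separates them.

Assume this event and (2). The rest of the proof is deterministic.

From (3), whenever $v$ separates admissible $X$ and $Y$,
$$\sigma(X,V_v)\sigma(V_v,Y)-\varepsilon\ \le\ \sigma(X,Y)\ \le\ \min\{\sigma(X,V_v),\sigma(V_v,Y)\}+\varepsilon.\tag{6}$$
Suppose $[u,u']$ has $j$ edges, $X$ is behind $u$ and $Y$ is behind $u'$. Iterating (6) gives
$$\sigma(X,Y)\ge\sigma(X,V_u)\,\rho^j\,\sigma(V_{u'},Y)-(j+1)\varepsilon.\tag{7}$$

Define the length of a segment $[w,w']$ as $D(V_w,V_{w'})$. We will use the following consequence of (4) and (6).

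**Cutting rule.** If $u\ne u'$, $\sigma(V_u,V_{u'})\ge18\varepsilon$, and $[u,u']$ is cut into at most three segments, then its length is within $2\Delta$ of the sum of their lengths. Each segment has length at least $\ell-\Delta$.

Indeed, each cut costs $\Delta$ and lowers the bound on $\sigma$ by at most $\varepsilon$. For the last assertion, cut off the first edge of the segment and use $D\ge0$.

### C.2 Readings Are Reliable

A triple of admissible subspaces *marks* $u$ if:

- each territory is $\{u\}$ or lies in a single branch of $u$;
- no two territories lie in the same branch;
- each member $X_i$ has $\sigma(X_i,V_u)\ge\tau$.

**Lemma 9.** *Let two triples mark $u$ and $u'$. If their reading is defined, then it is within $15\Delta$ of $D(V_u,V_{u'})$, and $\sigma(V_u,V_{u'})\ge18\varepsilon$. The reading is defined whenever $u$ and $u'$ are at most four edges apart. In particular, the triples coincide exactly when $u=u'$.*

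*Proof.* Two members of one triple have $\sigma\ge\tau^2-\varepsilon\ge3\varepsilon$. By (4), the offset $o_i$ is within $3\Delta/2$ of $D(X_i,V_u)$, and likewise for $o'_j$.

If $u\ne u'$, call entry $(i,j)$ *valid* when $X_i$ is behind $u$ and $X'_j$ is behind $u'$. If $u=u'$, call it valid when $u$ separates $X_i$ from $X'_j$. In either case, at least two rows contain at most one invalid entry each.

For a valid entry that is not blank, apply (4) and (6) at $u$ and then at $u'$. This shows that the entry is within $5\Delta$ of $D(V_u,V_{u'})$ and that $\sigma(V_u,V_{u'})\ge18\varepsilon$. Any choice of two rows with two entries each includes a valid entry. The first assertion follows.

If the vertices are at most four edges apart, (6) and (7) give $\sigma\ge\tau^2\rho^4-5\varepsilon\ge20\varepsilon$ for every valid entry. These entries are then non-blank and within $10\Delta$ of each other, so the reading exists.

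The reading is at most $15\Delta$ when $u=u'$. When $u\ne u'$ and it is defined, it is at least $\ell-16\Delta$ by the cutting rule. ∎

### C.3 Passing Joins Are Accurate

**Lemma 10.** *Consider a basic record, or a passing join in the ideal run, of size $n$. Let $[u,u']$ be its location or link, with $u=u'$ in the basic case. Its ends mark $u$ and $u'$. For every $w\in[u,u']$, each part $X$ has $\sigma(X,V_w)\ge\tau$, and the estimate $\hat\mu$ has*
$$\sigma(\hat\mu,V_w)^2\ge\frac{2(1-c_0)}{1+s}\,s\,n^{-\gamma}\ge sN^{-\gamma}.\tag{8}$$

*Proof.* The basic case is immediate. Proceed by induction on the round, and consider a join of compatible records $R,R'$. Its first end is $(X_1,X_2,X_3)$ with $X_3=\mu'$.

If $R$ is basic, then $X_1=X_2=V_u$. Otherwise $u$ is interior to the location of $R$, so the three members lie in three different branches of $u$. In both cases $\sigma(X_i,V_u)\ge\tau$ for $i=1,2$, by induction.

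Put $A_i=X_i^{\mathsf T}V_u$. For a unit vector $y$, put $z=A_3^{\mathsf T}y$. By (3),
$$X_2^{\mathsf T}X_1=A_2(I+F)A_1^{\mathsf T},\qquad X_i^{\mathsf T}X_3y=A_i(z+f_i)\quad(i=1,2),$$
where $\|F\|\le\varepsilon/\tau^2=c_0$ and $|f_i|\le\varepsilon/\tau=c_0\tau$. Therefore
$$y^{\mathsf T}Hy=(z+f_1)^{\mathsf T}(I+F)^{-1}(z+f_2),$$
and for small $c_0$,
$$\big|y^{\mathsf T}Hy-|z|^2\big|\le\tfrac1{10}(|z|^2+\tau^2).\tag{9}$$
This estimate holds whether or not the join passes.

If the join passes (T3), then (9) gives $\sigma(\mu',V_u)\ge2\tau$, so the first end marks $u$. Every $w\in[u,u']$ separates $\mu'$ from $V_u$, so (6) gives $\sigma(\mu',V_w)\ge2\tau-\varepsilon\ge\tau$. The other end and part are symmetric.

Every such $w$ also separates $\mu$ from $\mu'$. By (T2), Lemma 5 applies with $a=sn^{-\gamma}$. Since $\varepsilon\le c_0a$ and $a\le s$, it gives (8). ∎

### C.4 The Two Runs Agree

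**Lemma 11.** *For two records stored in the ideal run, (T1) holds exactly when the six readings are defined and the locations are compatible.*

*Proof.* Suppose the readings are defined. Take the subtree spanned by the four marked vertices, and cut it at those vertices and at its branch points. Each path between marked vertices has at most three segments. By Lemma 9 and the cutting rule, the readings are within $17\Delta$ of a tree metric on this subtree whose segments have length at least $\ell-\Delta$.

Evaluate the expressions of (T1) in that metric. The first is at most zero if the locations intersect. Otherwise it is twice the length of the link. For disjoint locations, the second is twice the distance from the start of the link to the nearer endpoint of the location of $R$.

Each relevant expression is therefore at most $0$ or at least $2\ell-2\Delta$. Its measured value has error at most $68\Delta$. Since $\Delta=\ell/100$, comparison with $\ell$ decides each case correctly. ∎

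Suppose the two runs agree at the start of a round. By Lemma 11, Algorithm 1 rejects every incompatible pair. Compatible pairs face the same tests in both runs. By Lemmas 9 and 10, a passing join is declared a duplicate exactly when its link is occupied.

By induction the runs agree throughout. There are at most $2N^2$ locations, so the algorithm does not abort.

### C.5 Every Vertex Is Found

**Lemma 12.** *At termination, every path with one or two edges holds a record.*

*Proof.* Induct on the size of the territory of the path $[u,u']$.

If $u$ is released, let $R$ be its basic record. Otherwise $u$ has two neighbors $u_1,u_2$ off the path. The path $[u_1,u_2]$ has two edges and a smaller territory, so it holds a record $R$. Choose $R'$ at $u'$ in the same way. The two locations are compatible, with link $[u,u']$. We check that the join passes.

The four marked vertices are at most four edges apart. So (T1) holds by Lemmas 9 and 11.

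Compatible locations have disjoint territories. By induction on joins, the size of a record is at most the number of released vertices in its territory. Hence $n+n'\le N$. By (7), (8) and $\sqrt{nn'}\le(n+n')/2$,
$$
\begin{aligned}
\sigma(\mu,\mu')&\ge\frac{2\rho^2(1-c_0)}{1+s}\,s\,(nn')^{-\gamma/2}-3\varepsilon\\
&\ge\Big[\frac{2^{1+\gamma}\rho^2(1-c_0)}{1+s}-3c_0\Big]s\,(n+n')^{-\gamma}.
\end{aligned}
$$
The bracket is at least 1 for small $c_0$, so (T2) holds.

Again by (7) and (8),
$$\sigma(\mu',V_u)\ge\rho^2\sqrt{sN^{-\gamma}}-3\varepsilon\ge4\tau,$$
and likewise for $\sigma(\mu,V_{u'})$. Then (9) gives (T3).

The join passes in the final round, which stores nothing. So $[u,u']$ is already occupied. ∎

The coincidence classes are therefore exactly the vertices of $T$, and every edge has a defined reading.

Suppose two non-adjacent vertices have a defined reading, and let $e$ be an edge on the path between them. Cut the path at the endpoints of $e$. By the cutting rule, the length of the path exceeds that of $e$ by at least $\ell-3\Delta$. By Lemma 9, its reading exceeds that of $e$ by at least $\ell-33\Delta>0$. Hence $T$ is the unique minimum spanning tree.

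The guarantee for the ancestors is (8). When $\gamma=0$, let $s$ approach $2\rho^2-1$ and take $c_0$ small. Then $2(1-c_0)s/(1+s)$ approaches $2-\rho^{-2}$. This proves Theorem 1. ∎

## Appendix D. Proof of Theorem 6

In (5), the $mk$ entries evolve independently. For one entry, the vector of leaf values is Gaussian with covariance $\Sigma_{ab}=\rho^{\operatorname{dist}(a,b)}$. This covariance does not depend on the root, so we may root the tree at an internal vertex. Each leaf then has its own noise term, which gives $\Sigma\succeq(1-\rho^2)I$.

**Part 1.** The divergence of the data from independent standard Gaussians is
$$-\frac{mk}2\log\det\Sigma\le\frac{mkN}2\log\frac1{1-\rho^2}.$$
There are $(2N-5)!!$ binary trees on $N$ labelled leaves. Fano's inequality gives $mk\ge c\log N$.

**Part 2.** Write $N=2^{h+2}$. Take four complete binary trees of height $h$, and connect their roots by a quartet in two different ways. The two covariances $\Sigma,\Sigma'$ agree inside each subtree. Elsewhere their entries differ by at most $\rho^{2h}$. The symmetrized divergence between the two laws is
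$$\frac{mk}2\operatorname{Tr}\big[\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\big]\le\frac{mk\,N^2\rho^{4h}}{2(1-\rho^2)^2}\le C\,mk\,N^{-2\gamma_*}.$$
By Pinsker's inequality, distinguishing the trees with probability $2/3$ requires this to be bounded below.

**Part 3.** Let $v$ be a central vertex of either tree in part 2. An entry of $W_v$ has covariance at most $\rho^h$ with the corresponding entry of each leaf. Its conditional mean given the leaves therefore has variance at most
$$\frac{N\rho^{2h}}{1-\rho^2}\le CN^{-\gamma_*}.$$
The residuals are independent centered Gaussians of variance at most 1, and they are independent of the leaves. For any estimator,
$$\mathbb E\big[\sigma(\hat V_v,V_v)^2\|W_v\|_F^2\big]\le\mathbb E\|\hat V_v^{\mathsf T}W_v\|_F^2\le C\,mk\,N^{-\gamma_*}+k^2.$$
By Chebyshev's inequality, $\|W_v\|_F^2\ge mk/2$ except with probability at most $8/(mk)$. Since $\sigma\le1$, the claim follows. ∎
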